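\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\Rad}{\widehat{\mathfrak{R}}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\DR}{\mathrm{DR}}

\title{A Short Proof of the Dose-Response Error Bounds\\ for Doubly Robust Proxy Causal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{bozkurt2026}, which bounds the dose-response error of three neural estimators for proxy causal learning. The two single-bridge estimators are the doubly robust estimator with one bridge set to zero, so one deterministic inequality covers all three. Sampling error enters that inequality through a single random multiplier, whose mean we bound by symmetrization and a variance estimate. The proof uses no exponential concentration, no union bound, and no conditioning of one bridge stage on another. It gives the theorem at every sample size and dispenses with two of its hypotheses.
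\end{abstract}

\section{Introduction and related work}

When a common cause of treatment and outcome goes unrecorded, adjusting for the measured covariates need not recover the causal effect. Proxy causal learning (PCL) compensates with two proxies of the missing variable. The effect can then be expressed through an outcome bridge \citep{miao2018}, a treatment bridge \citep{cui2024,kallus2021,bozkurt2025a}, or a doubly robust combination of both \citep{cui2024,bozkurt2025b}. Each bridge solves a conditional moment equation, and the residual of that equation is called its projected error.

One line of analysis bounds projected errors. \citet{xu2021} treat a two-stage neural outcome bridge by Rademacher complexity, and \citet{kim2025} and \citet{chen2025} study related instrumental-variable estimators. A second line converts projected errors into errors of the causal target. \citet{deaner2018} does so for the outcome bridge. For doubly robust functionals, the mixed bias property \citep{rotnitzky2021} allows either bridge to be measured in its projected norm \citep{chernozhukov2023,bennett2023}. \citet{ham2026} use a conditional bias identity for inference on the proximal dose-response curve, with convergence rates of the bridges as assumptions.

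Theorem~5.1 of \citet{bozkurt2026} joins the two lines for their estimators \textsc{OutcomeNet}, \textsc{TreatmentNet} and \textsc{DR-PCL-Net}. The only earlier proof that we know is the original one, developed through twenty numbered results in their Appendices H.1--H.6. It quotes a high-probability Rademacher bound and derives a second one for U-processes. It applies these at six regression stages, conditioning on earlier stages and intersecting the resulting events. It then passes from projected errors to the response curve by a separate argument for each estimator.

Our contributions are threefold. (i) We show that the single-bridge estimators need no analysis of their own: the doubly robust bound tolerates one arbitrary bounded bridge, which may be zero. (ii) We replace the high-probability analysis by one first-moment lemma, leaving a comparison of risks that holds for every realization of the data. (iii) We obtain the theorem without independence between the two bridge-training stages, and without its separate assumption of bounded complementary bridge errors. The elementary tools are known and are credited where they appear. The simplification lies in the steps that become unnecessary.

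\section{Problem setup and target causal function}

An observation is $O=(Y,A,X,Z,W)$, consisting of a bounded outcome $Y\in\R^{d_Y}$, a treatment $A$, covariates $X$, and proxies $Z$ and $W$. The confounder $U$ is latent. All variables take values in standard Borel spaces. The target is the population dose-response $f(a):=\E\,Y^{(a)}$. We work in the standard PCL model.

\begin{assumption}[Causal model]\label{as:model}
We have $Y=Y^{(A)}$, $Y^{(a)}\perp A\mid(U,X)$ and $\sP_{X,U}\ll\sP_{X,U\mid A=a}$. The proxies satisfy $Y\perp Z\mid(U,A,X)$ and $W\perp(A,Z)\mid(U,X)$. Finally, $Z$ is complete: a square-integrable $g(A,X,U)$ with $\E[g\mid A,X,Z]=0$ vanishes almost surely.
\end{assumption}

\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and identify a function with its value at a fresh observation $O$. Set
\[
\|g\|^2:=\E|g|^2,\qquad \|g\|_*^2:=\operatorname*{ess\,sup}_{a}\E\bigl[|g|^2\mid A=a\bigr].
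\]
Fitted functions are held fixed in every expectation over $O$. For a function of $A$ alone, $\|\cdot\|$ is the $L^2(\sP_A)$ norm.

\section{Identification of the dose-response function}

Index the two routes by $b\in\{h,\varphi\}$. Let $Q_h:=(A,X,Z)$, $Q_\varphi:=(A,X,W)$ and $T_bg:=\E[g\mid Q_b]$. The right-hand sides of the bridge equations are
\[
m_0:=T_hY,\qquad r_0:=\frac{d(\sP_A\otimes\sP_{X,W})}{d\sP_{A,X,W}} .
\]
For bounded $u(a,x,w)$, put $\bar u(a):=\E\,u(a,X,W)$. Testing against bounded functions of $A$ shows that
\begin{equation}\label{eq:reweight}
\bar u(A)=\E[r_0u\mid A].
\end{equation}

\begin{assumption}[Bridges]\label{as:bridge}
We have $\|r_0\|<\infty$, and there exist $h_0(a,x,w)\in\R^{d_Y}$ and $\varphi_0(a,x,z)\in\R$ with
\[
T_hh_0=m_0,\qquad T_\varphi\varphi_0=r_0,\qquad C_h:=\|h_0\|_*<\infty,\qquad C_\varphi:=\|\varphi_0\|_*<\infty .
\]
\end{assumption}

\begin{proposition}[Bridge identification]\label{prop:id}
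Under Assumptions~\ref{as:model} and~\ref{as:bridge}, almost surely,
\begin{equation}\label{eq:id}
f(A)=\E[r_0h_0\mid A]=\E[\varphi_0Y\mid A].
\end{equation}
\end{proposition}

These formulas are known \citep{miao2018,bozkurt2025a}. \citet{bozkurt2026} quote them, and Appendix~\ref{app:id} rederives them for completeness. The causal model enters our analysis only through \eqref{eq:id}, so any other route to either formula serves equally well.

\section{Neural mean embedding estimators}\label{sec:est}

We recall the estimators in the form analyzed by \citet{bozkurt2026}. Each regression stage $j$ has an i.i.d.\ sample of size $N_j$ and a loss class $\gL_j$. A loss $\ell$ depends on one or two observations. Its mean over independent observations is $\sP\ell$, and its empirical risk $\hP\ell$ is its average over the sample, or over ordered pairs with distinct indices. A \emph{$\xi_j$-minimizer} has empirical risk within $\xi_j\ge0$ of the infimum. The gaps $\xi_j$ may be random, and the classes may vary with the sample sizes. As in the original analysis, fitted functions and suprema are taken to be measurable.

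Route $b$ uses a class $\Phi_b$ of $\R^{d_b}$-valued features $\psi$, which are functions of $W$ if $b=h$ and of $Z$ if $b=\varphi$. It also uses a class $\mathcal M_b$ of regressors $\eta(Q_b)\in\R^{d_b}$ and a class $\Theta_b$ of matrix-valued heads $\theta(A,X)$, with $d_Y$ rows if $b=h$ and one row if $b=\varphi$.

\medskip\noindent\textbf{Stage 1: feature regression.} For each $\psi\in\Phi_b$, let $\hat\mu_\psi\in\mathcal M_b$ be a $\xi_{b,1}$-minimizer over $\eta$ for the loss $|\psi-\eta|^2$. It estimates $\mu_\psi:=T_b\psi$. The class $\gL_{b,1}$ consists of these losses for all $(\psi,\eta)$.

\medskip\noindent\textbf{Stage 2: bridge fitting.} Define
\[
\ell^h_g(o):=|y-g(a,x,z)|^2,\qquad \ell^\varphi_g(o,o'):=g(a,x,w)^2-2g(a,x',w').
\]
The second is a least-squares density-ratio loss of the type introduced by \citet{kanamori2009}. Let $(\hat\theta_b,\hat\psi_b)$ be a $\xi_{b,2}$-minimizer over $(\theta,\psi)$ for the loss $\ell^b_g$ with $g=\theta\hat\mu_\psi$. The fitted bridges are $\hat h:=\hat\theta_h\hat\psi_h$ and $\hat\varphi:=\hat\theta_\varphi\hat\psi_\varphi$. The loss class is $\gL_{b,2}:=\{\ell^b_{\theta\eta}:\theta\in\Theta_b,\ \eta\in\mathcal M_b\}$.

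\medskip\noindent\textbf{Stage 3: response estimation.} Index the estimators by $e\in\{h,\varphi,\DR\}$ and assign to each a pair
\begin{equation}\label{eq:pairs}
(u,v)=\begin{cases}(\hat h,0)&\text{for \textsc{OutcomeNet} }(e=h),\\
(0,\hat\varphi)&\text{for \textsc{TreatmentNet} }(e=\varphi),\\
(\hat h,\hat\varphi)&\text{for \textsc{DR-PCL-Net} }(e=\DR).\end{cases}
\end{equation}
Take $t_e$ i.i.d.\ observations, independent of the data used to fit this pair. All three estimators then have the form
\[
\hat f^{e}:=\bar u_e+\hat k_e,\qquad \bar u_e(a):=\frac1{t_e}\sum_{i=1}^{t_e}u(a,X_i,W_i),
\]
where $\hat k_e$ estimates $k_e:=\E[v(Y-u)\mid A]$. For $e=h$ we have $\hat k_e=k_e=0$. Otherwise $\hat k_e$ is a $\xi_{e,3}$-minimizer over a class $\mathcal K_e$ for the losses $|v(Y-u)-k(A)|^2$, $k\in\mathcal K_e$, which form $\gL_{e,3}$.

\begin{assumption}[Boundedness]\label{as:bound}
There are constants $B$ and $M$, independent of the sample sizes, such that $|Y|$, $|\psi|$, $|\eta|$ and $\|\theta\|_{\mathrm{op}}$ are at most $B$ throughout the classes, and the Stage~3 losses take values in $[0,M]$.
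\end{assumption}

Thus $|u|,|v|\le B^2$. After enlarging $M$ in terms of $B$, each of the six loss classes takes values in an interval of length $M$.

\section{Projected-error analysis}

The approximation errors of the three stages are
\[
\kappa_{b,1}:=\sup_{\psi}\inf_{\eta}\|\eta-\mu_\psi\|^2,\qquad
\kappa_{b,2}:=\inf_{\theta,\psi}\|\theta\mu_\psi-\tau_b\|^2,\qquad
\kappa_{e,3}:=\inf_{k\in\mathcal K_e}\|k-k_e\|^2,
\]
where $\tau_h:=m_0$ and $\tau_\varphi:=r_0$. For a class $\gL$ of losses in $q\in\{1,2\}$ observations, order a sample of size $N\ge q$ by a uniformly random permutation $\pi$. Cut it into $n=\lfloor N/q\rfloor$ consecutive blocks $S_1,\dots,S_n$ of length $q$, dropping any remainder. With independent uniform signs $\sigma_i$, set
\[
\Rad:=\E_{\pi,\sigma}\sup_{\ell\in\gL}\frac1n\sum_{i=1}^n\sigma_i\ell(S_i)\ \ge0,\qquad \Delta:=\Rad+N^{-1/2}.
\]
For $q=1$, $\Rad$ is the empirical Rademacher complexity, and for $q=2$ it is the random-pairing complexity of \citet{bozkurt2026}. Write $\Delta_j$ for the value of $\Delta$ at stage $j$, and define
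\[
\rho_j:=\kappa_j+\Delta_j+\xi_j,\qquad \rho_b:=\rho_{b,1}+\rho_{b,2}.
\]

\begin{theorem}[Dose-response error bounds]\label{thm:main}
Under Assumptions~\ref{as:model}, \ref{as:bridge} and~\ref{as:bound}, there is a constant $C=C(B,M,C_h,C_\varphi)$ such that, for all sample sizes, some random variable $V\ge0$ with $\E V\le C$ satisfies
\begin{align*}
\textup{(i)}&&\|\hat f^{h}-f\|^2&\le V\bigl(t_h^{-1}+\rho_h\bigr),\\
\textup{(ii)}&&\|\hat f^{\varphi}-f\|^2&\le V\bigl(\rho_{\varphi,3}+\rho_\varphi\bigr),\\
\textup{(iii)}&&\|\hat f^{\DR}-f\|^2&\le V\bigl(t_{\DR}^{-1}+\rho_{\DR,3}+\min\{\rho_h,\rho_\varphi\}\bigr).
\end{align*}
\end{theorem}

Appendix~\ref{app:proof} contains the whole proof.

\medskip\noindent\textbf{Recovering the original theorem.} Markov's inequality gives $V=O_p(1)$. Up to fixed positive weights, the rates $\tilde\rho$ of \citet{bozkurt2026} are ours with $\Delta_j$ replaced by $2\Rad_j+c_j\sqrt{\log(2/\delta)/N_j}$, for constants $c_j>0$ and confidence parameters $\delta\in(0,1)$. Each of our rates is therefore at most a constant times theirs, however $\delta$ is chosen. Our assumptions are among their hypotheses, so all three parts of their Theorem~5.1 follow, with the same empirical complexities, approximation errors and optimization gaps.

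\medskip\noindent\textbf{Hypotheses that are not needed.} The Stage~1 and Stage~2 samples may overlap or coincide. The additional condition imposed for (iii) in the original theorem, that $\|\hat h-h_0\|_*$ and $\|\hat\varphi-\varphi_0\|_*$ be $O_p(1)$, is automatic: these norms are at most $B^2+C_h$ and $B^2+C_\varphi$. Also, given the relevant formula in \eqref{eq:id}, part (i) makes no use of $h_0$ and part (ii) makes no use of $\varphi_0$.

\section{Conclusion}

The three dose-response bounds are one inequality, evaluated at three pairs of bridges. Its proof takes a first-moment bound on uniform deviations, a bound on the bias, and the basic inequality of least squares.

\medskip\noindent\textbf{Limitations and future work.} We keep the global Rademacher complexities of the original theorem, and localization may give faster rates. The optimization gaps remain inputs to the bound. We have not treated the heterogeneous and treatment-conditional responses, which lie outside that theorem.

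\appendix

\section{Bridge identification of the dose-response}\label{app:id}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Let $s(a,x,u)$ be the density of $\sP_A\otimes\sP_{X,U}$ with respect to $\sP_{A,X,U}$. The first three conditions of Assumption~\ref{as:model} give the adjustment formula $f(a)=\int\E[Y\mid A=a,X=x,U=u]\,d\sP_{X,U}(x,u)$, that is, $f(A)=\E[sY\mid A]$. Since $W\perp A\mid(U,X)$, the function $s$ is also the density of $\sP_A\otimes\sP_{X,U,W}$ with respect to $\sP_{A,X,U,W}$. Hence $\E[s\mid Q_\varphi]=r_0$, and in particular $\E\bigl(s|h_0|\bigr)=\E\bigl(r_0|h_0|\bigr)<\infty$.

Put $g:=\E[Y-h_0\mid A,X,U]$. By the proxy conditions, adding $Z$ to the conditioning does not change $g$. So $\E[g\mid Q_h]=m_0-T_hh_0=0$, and completeness gives $g=0$. Therefore
\[
f(A)=\E[sh_0\mid A]=\E[r_0h_0\mid A]=\E[\varphi_0h_0\mid A]=\E[\varphi_0Y\mid A].
\]
The second and third equalities follow by conditioning on $Q_\varphi$, and the fourth by conditioning on $Q_h$.
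\end{proof}

\section{Error bounds for the three estimators}\label{app:proof}

\subsection{A first-moment bound on uniform deviations}

The argument below uses the permutation average of \citet{hoeffding1963}, as in \citet{clemencon2008}. Comparing a deviation with its empirical complexity through bounded differences goes back to \citet{koltchinskii2001} and \citet{bartlett2002}. For our purpose a variance estimate is enough.

\begin{lemma}[Normalized deviation]\label{lem:dev}
Let $\gL$ be a fixed class of losses in $q\in\{1,2\}$ observations, with values in an interval of length $M$. For an i.i.d.\ sample $O_1,\dots,O_N$ with $N\ge q$, put
\[
\Omega:=\sup_{\ell\in\gL}(\sP\ell-\hP\ell)+\sup_{\ell\in\gL}(\hP\ell-\sP\ell)\ \ge 0 .
\]
Then $\E[\Omega/\Delta]\le4+12M$.
\end{lemma}

\begin{proof}
Let $G:=\Omega-4\Rad$. We have $\hP\ell=\E_\pi\,n^{-1}\sum_i\ell(S_i)$, and for each $\pi$ the blocks $S_i$ are i.i.d. Let $S_i'$ be independent copies of them. By Jensen's inequality and the symmetry of exchanging $S_i$ with $S_i'$, each of the two suprema in $\Omega$ has mean at most
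\[
\E\sup_\ell\frac1n\sum_i\{\ell(S_i)-\ell(S_i')\}
=\E\sup_\ell\frac1n\sum_i\sigma_i\{\ell(S_i)-\ell(S_i')\}\le2\,\E\Rad .
\]
Hence $\E G\le0$.

A given observation lies in a block with probability $qn/N$ over $\pi$, and replacing it then moves any signed average over the blocks by at most $M/n$. So the replacement moves $\Rad$ and every $\hP\ell$ by at most $qM/N$, and moves $G$ by at most $c:=6qM/N$. By independence, the increments of the martingale $\E[G\mid O_1,\dots,O_i]$ are bounded by $c$. They are orthogonal, so $\operatorname{Var}G\le Nc^2$. It follows that
\[
\E\max(G,0)\le\E|G-\E G|\le c\sqrt N\le12M/\sqrt N .
\]
Finally, $\Omega/\Delta\le4+\sqrt N\max(G,0)$.
\end{proof}

\subsection{The bias of an arbitrary pair of bridges}

The next lemma is the mixed bias bound \citep{chernozhukov2023,bennett2023}, taken conditionally on $A$. \citet{bozkurt2026} use this form for \textsc{DR-PCL-Net}. We use it for all three estimators, and so we prove each half from a single true bridge.

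\begin{lemma}[Bias bound]\label{lem:bias}
For bounded $u(a,x,w)\in\R^{d_Y}$ and $v(a,x,z)\in\R$, let $\Psi:=\bar u(A)+\E[v(Y-u)\mid A]$. Then
\[
\|\Psi-f\|\le\min\bigl\{\|v-\varphi_0\|_*\,\|T_hu-m_0\|,\ \ \|u-h_0\|_*\,\|T_\varphi v-r_0\|\bigr\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:reweight}, $\Psi=\E[r_0u+vY-vu\mid A]$. In this expression we may replace $r_0$ by $\varphi_0$, because $u$ is a function of $Q_\varphi$. Alternatively we may replace $Y$ by $h_0$, because $v$ is a function of $Q_h$. Subtracting the matching formula in \eqref{eq:id}, and conditioning on $Q_h$ or $Q_\varphi$ respectively, gives
\begin{align*}
\Psi-f&=\E[(v-\varphi_0)(Y-u)\mid A]=\E[(v-\varphi_0)(m_0-T_hu)\mid A],\\
\Psi-f&=\E[(v-r_0)(h_0-u)\mid A]=\E[(T_\varphi v-r_0)(h_0-u)\mid A].
\end{align*}
Conclude with the conditional Cauchy--Schwarz inequality, in the form $\|\E[g_1g_2\mid A]\|\le\|g_1\|_*\|g_2\|$.
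\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{The multiplier.} Let $\Omega_j$ be the deviation of $\gL_j$ on its sample. Summing over the six regression stages, set
\[
\Lambda:=1+\sum_j\frac{\Omega_j}{\Delta_j}+\sum_{e\in\{h,\DR\}}t_e\|\bar u_e-\bar u\|^2 .
\]
The four bridge loss classes are deterministic, and each final-stage class is fixed once its pair $(u,v)$ is given. So Lemma~\ref{lem:dev} applies to every $\Omega_j/\Delta_j$. Given $u$, the vector $\bar u_e(a)$ is an average of $t_e$ i.i.d.\ terms of mean $\bar u(a)$ and norm at most $B^2$, so its mean squared error is at most $B^4/t_e$ for each $a$. Thus
\[
\E\Lambda\le1+6(4+12M)+2B^4 .
\]
By construction, $\kappa_j+\Omega_j+\xi_j\le\Lambda\rho_j$ for every $j$. The rest of the proof is deterministic.

\medskip\noindent\textbf{The regressions.} At every stage, the loss $\ell_g$ of a prediction $g$ satisfies $\sP\ell_g=\|g-g_0\|^2+\text{const}$, where $g_0$ is $\mu_\psi$ in Stage~1, $\tau_b$ in Stage~2, and $k_e$ in Stage~3. For the squared losses this is Pythagoras' theorem. For $\ell_g^\varphi$, the definition of $r_0$ gives $\sP\ell^\varphi_g=\E[g^2-2r_0g]$. Hence the fit $\hat g$ and any competitor $g$ at stage $j$ satisfy
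\begin{equation}\label{eq:basic}
\|\hat g-g_0\|^2-\|g-g_0\|^2=\sP\ell_{\hat g}-\sP\ell_g\le\hP\ell_{\hat g}-\hP\ell_g+\Omega_j\le\xi_j+\Omega_j .
\end{equation}
This requires only that both losses belong to $\gL_j$. In Stage~2 they do so whatever the Stage~1 data, since $\hat\mu_\psi\in\mathcal M_b$. Taking the infimum over competitors in Stages~1 and~3 yields
\[
\varepsilon_b:=\sup_\psi\|\hat\mu_\psi-\mu_\psi\|^2\le\kappa_{b,1}+\Omega_{b,1}+\xi_{b,1}\le\Lambda\rho_{b,1},
\qquad \|\hat k_e-k_e\|^2\le\Lambda\rho_{e,3}\quad(e\ne h).
\]
Stage~2 is the usual plug-in comparison \citep{xu2021,bozkurt2026}. For all $(\theta,\psi)$ we have $T_b(\theta\psi)=\theta\mu_\psi$ and $\|\theta\hat\mu_\psi-\theta\mu_\psi\|^2\le B^2\varepsilon_b$. Use this once for the fit and once for the competitor in \eqref{eq:basic}, each time with $\|g_1+g_2\|^2\le2\|g_1\|^2+2\|g_2\|^2$:
\begin{equation}\label{eq:proj}
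\|T_b(\hat\theta_b\hat\psi_b)-\tau_b\|^2
\le2B^2\varepsilon_b+2\bigl(2\kappa_{b,2}+2B^2\varepsilon_b+\Omega_{b,2}+\xi_{b,2}\bigr)
\le(4+6B^2)\Lambda\rho_b .
\end{equation}

\medskip\noindent\textbf{The three estimators.} For each pair in \eqref{eq:pairs}, we have $\hat f^e-f=(\bar u_e-\bar u)+(\hat k_e-k_e)+(\Psi-f)$. With $D_b:=B^2+C_b$, Lemma~\ref{lem:bias} gives
\[
\tfrac13\|\hat f^e-f\|^2\le\|\bar u_e-\bar u\|^2+\|\hat k_e-k_e\|^2+\min\bigl\{D_\varphi^2\|T_hu-m_0\|^2,\ D_h^2\|T_\varphi v-r_0\|^2\bigr\}.
\]
The first term vanishes for $e=\varphi$ and is otherwise at most $\Lambda/t_e$. The second vanishes for $e=h$ and is otherwise at most $\Lambda\rho_{e,3}$. Apply \eqref{eq:proj} to the first entry of the minimum for $e=h$, to the second for $e=\varphi$, and to both for $e=\DR$. This proves (i), (ii) and (iii) with
\[
V:=3\bigl\{1+(4+6B^2)\max(D_h^2,D_\varphi^2)\bigr\}\Lambda . \tag*{$\square$}
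\]

\begin{remark}[Exponential tails]
The theorem does not need tail bounds, but they are easily recovered. If a function $G$ of $N$ independent variables moves by at most $c$ when one variable is replaced, then $\sP(G-\E G>x)\le\exp\{-2x^2/(Nc^2)\}$ for $x>0$ \citep{mcdiarmid1989}. For the variable $G$ in Lemma~\ref{lem:dev}, this gives $\Omega\le4\Rad+6qM\sqrt{\log(1/\delta)/(2N)}$ with probability at least $1-\delta$. Taking $M$ separately for each class, the right-hand side is at most twice the corresponding deviation term of \citet{bozkurt2026}. The first inequality in \eqref{eq:proj}, where $B$ need only bound the heads, then returns their high-probability projected-error bounds with the same constants.
\end{remark}

\end{document}
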